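\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\dist}{\mathsf d}
\newcommand{\one}{\mathbf 1}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}

\title[Intrinsic CBO in negative curvature]{Intrinsic consensus-based optimization in negative curvature: blow-up, and convergence without consensus}
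\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the intrinsic consensus-based optimization method of Huang, Kim and Park without its geometric cutoffs, on a class of manifolds that includes hyperbolic spaces and positive definite matrices. For every objective, every positive noise level and every non-Dirac initial law, the mean-field equation has no probability solution on any time interval, and the $N$-particle algorithm reaches consensus only with exponentially small probability. Whether the algorithm still optimizes is decided by a sharp threshold. If the Gibbs weight decays like $r^{-\theta}$ with $\theta<1$, in particular if the objective is bounded, then with high probability the entire swarm escapes to infinity. If $\theta>1$, then under a nondegeneracy assumption and a curvature-free noise condition, the output stays near the global minimizer for all iterations and converges, although a positive fraction of the particles escapes. With a cutoff centered at the best particle, the output converges on every complete manifold.
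\end{abstract}

\maketitle

\section{Introduction}

Consensus-based optimization (CBO) was introduced in \cite{PTTM} to minimize a nonconvex function $\cE$ without using derivatives. Each member of a swarm moves toward a Gibbs-weighted average of the swarm, and is perturbed by a noise proportional to its distance from that average. The theory rests on one picture: weak noise makes the swarm collapse to a point, and that point is almost a global minimizer. We show that in negative curvature large swarms do not collapse, however weak the noise, and we find the threshold beyond which they locate the minimizer anyway.

\medskip
\noindent\textbf{The Euclidean theory.}
Let $\lambda$, $\sigma$ and $\alpha$ denote the drift, the noise and the inverse temperature. In $\R^d$ the mean-field dynamics is globally well posed \cite{CCTT,GHV}. If $2\lambda>d\sigma^2$ and $\alpha$ is large, it reaches any prescribed accuracy at a finite time \cite{FKR}; see \cite{BRV} for the time-discrete algorithm. Infinite time horizons are harder. They have been treated for prepared initial data \cite{CCTT,HJK}, for noise that is small depending on $\alpha$ \cite{GHKV}, and for modified models with nonvanishing noise \cite{BDP,FHKM} or with regularized weights and scalar noise \cite{CLS}.

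\medskip
\noindent\textbf{The intrinsic model.}
Let $M$ be a complete connected Riemannian manifold of dimension $d$, with distance $\dist$ and a base point $o$. The first CBO methods on manifolds used an embedding \cite{FHPS}. Huang, Kim and Park \cite{HKP} proposed instead to use the vector field
\[
u_\alpha(\rho;x):=\frac{\int_M w_\alpha(y)\log_xy\,d\rho(y)}{\int_M w_\alpha(y)\,d\rho(y)},\qquad w_\alpha:=e^{-\alpha\cE}.
\]
For $u\in T_xM$, put $L^uf:=\lambda\langle u,\nabla f\rangle+\frac{\sigma^2}2\|u\|^2\Delta f$. Without cutoffs, their particle system is
\begin{equation}\label{eq:sde}
dx_i=\lambda u_i\,dt+\sigma\|u_i\|\,dB_i^M,\qquad u_i:=u_\alpha\Big(\frac1N\sum_{j=1}^N\delta_{x_j};x_i\Big),
\end{equation}
that is, the diffusion on $M^N$ with generator $\sum_iL_{x_i}^{u_i}$. Its mean-field equation is
\begin{equation}\label{eq:pde}
\partial_t\rho_t=-\lambda\operatorname{div}\big(u_\alpha(\rho_t;\cdot)\rho_t\big)+\frac{\sigma^2}2\Delta\big(\|u_\alpha(\rho_t;\cdot)\|^2\rho_t\big).
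\end{equation}
Their algorithm, with time step $\Delta t$, is
\begin{equation}\label{eq:alg}
x_i^{k+1}=\exp_{x_i^k}(v_i^k),\quad v_i^k:=a\,u_i^k+b\,\|u_i^k\|\,\xi_i^k,\quad a:=\lambda\Delta t,\quad b:=\sigma\sqrt{\Delta t},
\end{equation}
where the $\xi_i^k$ are independent standard Gaussian tangent vectors. The output $\hat x^k$ is a particle with the smallest value of $\cE$ at iteration $k$.

\medskip
\noindent\textbf{Are the cutoffs needed?}
The theorems of \cite{HKP} concern a version in which drift and noise are switched off outside a fixed ball. Convergence is proved for the mean-field equation, up to a finite time. The ball must contain the minimizer, and in negative curvature the admissible noise tends to zero as its radius grows. The authors explain that volume growth obstructs their moment estimates. On the other hand, their experiments use no cutoffs, and in \cite[Section 5.2]{HKP} it is asserted that on $\mathbb H^2$ the mean-field and convergence results remain valid without them.

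We show that this assertion is false, and we describe what happens instead. Negative curvature is known to obstruct acceleration in convex optimization \cite{CB}, and instability of large stochastic gradient steps in hyperbolic space is studied in \cite{Pap}. The instability found here occurs for every step size, with purely attractive interactions.

\medskip
\noindent\textbf{Setting and approach.}
Throughout, $\lambda,\sigma,\Delta t,\alpha>0$, $N\ge2$, and \textbf{(E)} below is in force. Our main geometric assumption is \textbf{(M)}.

\smallskip
\noindent\textbf{(M)} \textit{$M=\R^m\times M_1\times\dots\times M_n$ with $m\ge0$ and $n\ge1$. Each $M_l$ is a Cartan--Hadamard manifold of dimension at least two which either has sectional curvature bounded above by a negative constant, or is an irreducible symmetric space of noncompact type.}

\smallskip
\noindent\textbf{(E)} \textit{$\cE$ is locally Lipschitz and $\inf_M\cE=0$.}

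\smallskip
Hyperbolic spaces satisfy \textbf{(M)}, and so do positive definite matrices of size at least two with the affine-invariant metric.

If the consensus point were frozen in $\mathbb H^d$, the distance $r$ to it would have drift $-\lambda r+\frac{\sigma^2}2(d-1)r^2\coth r$, which is explosive. In the actual model the field depends on the swarm and may vanish at any given particle, so this computation proves nothing. Our starting point is that the field cannot be small at \emph{two} distant points. This leads to Lyapunov functions of pairs of particles that do not depend on $\cE$, $\alpha$ or $N$. To prove convergence, we insert one of them into a soft minimum of the objective values. Since a stray particle has a definite chance of leaving forever, its total pull on the others can be bounded.

\medskip
\noindent\textbf{Contributions.}
Let $M$ satisfy \textbf{(M)}, and let the initial law be non-Dirac.
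\begin{itemize}
\item For every objective and all parameters, \eqref{eq:pde} has no probability solution on any time interval, and the explosion time of \eqref{eq:sde} tends to zero in probability as $N\to\infty$. This also holds on every non-flat Cartan--Hadamard manifold with cocompact isometry group (Theorem \ref{thm:blowup}).
\item In the algorithm \eqref{eq:alg}, any two particles either merge or separate exponentially fast, and consensus has probability at most $e^{-cN}$ (Theorem \ref{thm:pairs}).
\item If $w_\alpha\asymp(1+\dist(\cdot,o))^{-\theta}$ with $0\le\theta<1$, then with probability at least $1-e^{-cN}$ \emph{every} particle tends to infinity (Theorem \ref{thm:div}).
\item If $w_\alpha$ decays with an exponent $\theta>1$ and the minimizer is nondegenerate, then with high probability the output stays near the minimizer forever and converges (Theorem \ref{thm:conv}). The noise condition involves neither the curvature, nor $N$, nor $\alpha$. The same theorem covers linearly growing objectives on all Cartan--Hadamard manifolds of bounded curvature. With a cutoff centered at the best particle, it covers all complete manifolds and needs no growth at all.
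\end{itemize}

Section \ref{sec:2} collects the geometric facts. Section \ref{sec:3} treats the continuous-time models. Sections \ref{sec:4} and \ref{sec:5} prove divergence and convergence of the algorithm, and Section \ref{sec:6} applies the results to the benchmarks of \cite{HKP}. Three lemmas are proved in Appendix \ref{sec:app}.

\section{Preliminaries}\label{sec:2}

The letters $c,C$ denote positive constants that may change from line to line.

\subsection{A two-point inequality}
On a Cartan--Hadamard manifold, $\dist(\cdot,y)$ is convex, the Hessian of $\frac12\dist(\cdot,y)^2$ is at least the identity, and
\begin{equation}\label{eq:log}
\|\log_xy-\log_xz\|\le\dist(y,z).
\end{equation}
We refer to \cite{Pet} for these facts and the other comparison results used below.

\begin{lemma}\label{lem:two}
On a Cartan--Hadamard manifold,
\[
\|u_\alpha(\rho;x)\|+\|u_\alpha(\rho;y)\|\ge\dist(x,y).
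\]
\end{lemma}

\begin{proof}
Let $\gamma:[0,\ell]\to M$ be the unit speed geodesic from $x$ to $y$. For each $p\in M$, the second derivative of $\frac12\dist(\gamma(t),p)^2$ is at least $1$. Hence $\langle\log_xp,\dot\gamma(0)\rangle-\langle\log_yp,\dot\gamma(\ell)\rangle\ge\ell$. Now average over $p$ with the Gibbs weights.
\end{proof}

\subsection{Two consequences of negative curvature}
The first lemma is used in continuous time, where we also allow the following class.

\smallskip
\noindent\textbf{(M$'$)} \textit{$M$ is a non-flat Cartan--Hadamard manifold whose isometry group acts cocompactly.}

\begin{lemma}\label{lem:F}
Assume \textbf{(M)} or \textbf{(M$'$)}. There are a symmetric function $F\in C^2(M\times M)$ and constants $C_0\ge1$, $h_0>0$ such that
\[
0\le F\le\dist+C_0,\qquad\|\nabla_xF\|\le C_0,\qquad\Delta_xF\ge h_0.
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:F}.
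\end{proof}

The second lemma says that a geodesic with random direction hardly backtracks. Under \textbf{(M)}, let $\dist'$ be the distance between the components in $M':=M_1\times\dots\times M_n$.

\begin{lemma}\label{lem:rho}
Assume \textbf{(M)}. There are $c_0>0$ and a pseudometric $\varrho$ on $M$, with $c_0\dist'\le\varrho\le\dist'$, such that the defect
\[
\Gamma(x,y,v):=\varrho(y,x)+\varrho(x,\exp_xv)-\varrho(y,\exp_xv)
\]
satisfies, for $\xi$ standard Gaussian in $T_xM$,
\[
\lim_{t\to\infty}\ \sup_{x,y\in M,\ s\ge0}\bP\big(\Gamma(x,y,s\xi)>t\big)=0.
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:rho}.
\end{proof}

\subsection{Gaussian steps and weak solutions}
For $u\in T_xM$, a \emph{step from $(x,u)$} is the random point $x^+=\exp_xv$ with $v=au+b\|u\|\xi$. We write $\cF_k$ for the history of \eqref{eq:alg} up to iteration $k$. Given $\cF_k$, the particles make independent steps.

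\begin{lemma}\label{lem:small}
On a Cartan--Hadamard manifold, there is $C=C(a,b,d)$ such that, for all $x,y,u$ and $0<t\le1/2$,
\[
\bP\big(\dist(x^+,y)<t\,\dist(x,y)\big)\le Ct^d.
\]
\end{lemma}

\begin{proof}
We may assume $u\ne0$ and $x\ne y$. By scaling, the density of $v$ at $\zeta$ is at most $C\|\zeta\|^{-d}$, uniformly in $u$. By \eqref{eq:log}, the event forces $v$ into the ball of radius $t\,\dist(x,y)$ about $\log_xy$. On this ball $\|\zeta\|\ge\dist(x,y)/2$.
\end{proof}

\begin{definition}
A narrowly continuous curve $(\rho_t)_{t\in[0,T]}$ of probability measures is a weak solution of \eqref{eq:pde} if
\[
\mathfrak m(t):=\frac{\int\dist(o,y)w_\alpha(y)\,d\rho_t(y)}{\int w_\alpha\,d\rho_t}
\]
belongs to $L^2(0,T)$ and, for all $\phi\in C_c^\infty(M)$ and $t\le T$,
\[
\int\phi\,d\rho_t-\int\phi\,d\rho_0=\int_0^t\!\!\int L^{u_\alpha(\rho_s;x)}\phi(x)\,d\rho_s(x)\,ds.
\]
\end{definition}

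The condition on $\mathfrak m$ is automatic in the class $C([0,T],\mathcal P_2(M))$ used in \cite{HKP}.

\section{Ill-posedness}\label{sec:3}

A diffusion explodes if its generator $L$ admits a bounded nonzero $g\ge0$ with $Lg\ge\Lambda g$ for some $\Lambda>0$; this is the classical test of Khas'minskii, see \cite{Gri}. We construct such a function of two particles, valid for every field allowed by Lemma \ref{lem:two}.

\begin{lemma}\label{lem:barrier}
Assume \textbf{(M)} or \textbf{(M$'$)}, and let $\ell>0$. There is $c>0$ such that for every large $K$ there is $g\in C^2(M\times M;[0,1])$ with bounded gradient, with $g\ge e^{-K/\sqrt\ell}$ on $\{\dist\ge2\ell\}$, and with
\[
(L_x^u+L_y^{\tilde u})g(x,y)\ge cK^{4/3}g(x,y)\qquad\text{whenever }\|u\|+\|\tilde u\|\ge\dist(x,y).
\]
\end{lemma}

\begin{proof}
Put $\epsilon:=\min\{1,\ell\}/(2C_0)$ and $z:=\dist+\epsilon F$. Then $\dist\le z\le\frac32\dist+\frac\ell2$. On $\{z\ge\ell\}$ we therefore have $z\le3\dist$. In particular $z$ is $C^2$ near this set, and in each variable
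\[
\tfrac12\le\|\nabla z\|\le\tfrac32,\qquad\Delta z\ge\epsilon h_0.
\]
Let $s:=z-\ell$. Define $g:=e^{-K/\sqrt s}$ for $s>0$ and $g:=0$ otherwise. Only the differential inequality for $s>0$ needs proof. As a function of $s$,
\[
g'=\frac K2s^{-3/2}g,\qquad g''=\Big(\frac{K^2}4s^{-3}-\frac{3K}4s^{-5/2}\Big)g.
\]
Let $U^2:=\|u\|^2+\|\tilde u\|^2$. Since $\|u\|+\|\tilde u\|\ge s/3$, we have $U^2\ge s^2/18$ and $\|u\|+\|\tilde u\|\le6U^2/s$. With $p:=K/\sqrt s$, this gives
\[
(L_x^u+L_y^{\tilde u})g\ge\frac{\sigma^2U^2}{2s^2}\Big[\frac{p^2}{16}-\Big(2+\frac{9\lambda}{\sigma^2}\Big)p+\frac{\epsilon h_0K^2}{2p}\Big]g.
\]
The bracket is at least $p^2/32+\epsilon h_0K^2/(2p)-C$. For large $K$ this is at least $cK^{4/3}$, for all $p>0$. Finally, $U^2/s^2\ge1/18$.
\end{proof}

Because the exponent $4/3$ exceeds $1$, the blow-up is instantaneous.

\begin{theorem}\label{thm:blowup}
Assume \textbf{(M)} or \textbf{(M$'$)}. Let $T>0$, and let $\rho_0$ be a probability measure that is not a Dirac mass.
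\begin{enumerate}
\item[(i)] Equation \eqref{eq:pde} has no weak solution on $[0,T]$ starting from $\rho_0$.
\item[(ii)] For i.i.d.\ initial positions with law $\rho_0$, the explosion time $\tau_N$ of \eqref{eq:sde} satisfies $\bP(\tau_N>T)\le e^{-cN}$, where $c>0$ does not depend on $\cE$, $\alpha$ or $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\ell$ with $\rho_0^{\otimes2}(\dist\ge2\ell)>0$. Take $g$ from Lemma \ref{lem:barrier} and put $\Lambda:=cK^{4/3}$, with $K$ so large that
\begin{equation}\label{eq:I0}
I_0:=\int g\,d\rho_0^{\otimes2}>e^{-\Lambda T}.
\end{equation}

\noindent\textbf{Step 1: The particle system.}
Let $n:=\lfloor N/2\rfloor$. The generator has no mixed derivatives between different particles. By Lemmas \ref{lem:two} and \ref{lem:barrier}, the process
\[
\prod_{j=1}^n\Big(1-e^{-\Lambda t}g\big(x_{2j-1}(t),x_{2j}(t)\big)\Big)
\]
is thus a nonnegative local supermartingale on $[0,\tau_N)$. Fatou's lemma gives
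\[
(1-e^{-\Lambda T})^n\,\bP(\tau_N>T)\le(1-I_0)^n,
\]
and (ii) follows from \eqref{eq:I0}.

\smallskip
\noindent\textbf{Step 2: The mean-field equation.}
Suppose that a weak solution exists, and write $u=u_\alpha(\rho_t;x)$, $\tilde u=u_\alpha(\rho_t;y)$. By the product rule and approximation by sums of tensor products, $\rho_t^{\otimes2}$ satisfies the weak formulation for $\partial_t+L^u_x+L^{\tilde u}_y$, with $C^{1,2}$ test functions of compact support in space.

Let $\zeta:=\sqrt{1+\dist(\cdot,o)^2}+F(\cdot,o)$. Then $\zeta\ge\dist(\cdot,o)$, $\|\nabla\zeta\|\le2C_0$ and $\Delta\zeta\ge h_0$. Let $\chi_n:=\chi(\zeta/n)$, where $\chi$ is smooth and non-increasing, equals $1$ on $(-\infty,1]$, and vanishes on $[2,\infty)$. Put $Y:=A-e^{-\Lambda t}g$, where $A>1$ satisfies $(A-1)h_0\ge4C_0\sup\|\nabla g\|$. Then $(\partial_t+L^u_x+L^{\tilde u}_y)Y\le0$, and
\begin{align*}
L^u_x(Y\chi_n)-\chi_nL^u_xY
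&=\frac{\sigma^2\|u\|^2\chi'}{2n}\big(Y\Delta\zeta+2\langle\nabla_xY,\nabla\zeta\rangle\big)\\
&\quad+Y\Big(\frac{\lambda\chi'}n\langle u,\nabla\zeta\rangle+\frac{\sigma^2\chi''}{2n^2}\|u\|^2\|\nabla\zeta\|^2\Big).
\end{align*}
The first term on the right is nonpositive by the choice of $A$. On the support of $\chi_n$ we have $\|u\|\le2n+\mathfrak m(t)$, so the second term is at most $C(1+\mathfrak m(t)^2)\one_{\{\zeta\ge n\}}$. The same holds in $y$. Testing with $Y\chi_n(x)\chi_n(y)$ yields
\[
\Big[\int Y\,(\chi_n\otimes\chi_n)\,d\rho_t^{\otimes2}\Big]_{t=0}^{t=T}\le C\int_0^T\big(1+\mathfrak m(t)^2\big)\rho_t(\zeta\ge n)\,dt.
\]
The right side tends to zero by dominated convergence. Since $\rho_0$ and $\rho_T$ have mass one, we obtain $A-e^{-\Lambda T}\le A-I_0$. This contradicts \eqref{eq:I0}.
\end{proof}

\begin{remark}
Consider the homogeneous Cartan--Hadamard manifolds and the universal covers of closed manifolds of nonpositive curvature. By Theorem \ref{thm:blowup} and \cite{CCTT,GHV}, Euclidean space is the only one of them on which \eqref{eq:pde} can be solved from non-Dirac data.
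\end{remark}

\section{Divergence of the Algorithm}\label{sec:4}

The iteration \eqref{eq:alg} is defined for all $k$, so we can study its long-time behavior. We assume \textbf{(M)} throughout this section.

\subsection{A Lyapunov function for pairs}

\begin{lemma}\label{lem:pair}
There are a metric $Z$ with $c\,\dist\le Z\le2\dist$ and a number $Z_0\ge2$, depending only on $M,a,b$, such that $V:=\min\{1,Z_0/Z\}$ has the following property. Let $x^+,y^+$ be independent steps from $(x,u)$ and $(y,\tilde u)$, where $\|u\|+\|\tilde u\|\ge\frac12\dist(x,y)$. Then $\bE V(x^+,y^+)\le V(x,y)$. Moreover, for each $\ell>0$ there is $\vartheta(\ell)\in(0,1)$ such that
\[
\bE V(x^+,y^+)\le\vartheta(\ell)\,V(x,y)\qquad\text{if }\dist(x,y)\ge\ell.
\]
\end{lemma}

\begin{proof}
Let $Z:=\varrho+\epsilon\dist$, with $\epsilon\in(0,1]$ to be chosen. Abbreviate $Z=Z(x,y)$ and $Z^+=Z(x^+,y^+)$, and let $v,\tilde v$ be the two step vectors. We may assume $x\ne y$ and $\|u\|\ge\|\tilde u\|$, so that $\|u\|\ge\dist(x,y)/4\ge Z/8$. Let $\mathrm{pr}$ be the projection onto the tangent space of $M'$.

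\smallskip
\noindent$\bullet$ (Uniform integrability): The vector $\mathrm{pr}\,v/\|u\|$ is Gaussian with covariance $b^2I$, in dimension at least two. By \eqref{eq:log} on $M'$, we have $Z^+\ge c_0\|\mathrm{pr}(v-\log_xy^+)\|$. Conditioning on $y^+$ gives $\bP(Z^+\le t\|u\|)\le Ct^2$. Hence
\begin{equation}\label{eq:ui}
\bE(Z/Z^+)^{3/2}\le C.
\end{equation}
Likewise, $X:=c_0\|\mathrm{pr}\,v\|/\|u\|$ satisfies $\bP(X\le t)\le Ct^2$, and so $\bE(1+X/16)^{-1}\le1-c_1$ for some $c_1>0$. These constants do not depend on $\epsilon$.

\smallskip
\noindent$\bullet$ (Distant pairs): Put $\Gamma_1:=\Gamma(y,x,\tilde v)$ and $\Gamma_2:=\Gamma(x,y^+,v)$. Moving first $y$ and then $x$, we find
\[
\varrho(x^+,y^+)\ge\varrho(x,y)+X\|u\|-\Gamma_1-\Gamma_2.
\]
By the triangle inequality for $\dist$, it follows that
\[
Z^+\ge Z+\|u\|(X-Y),\qquad Y:=\frac{\Gamma_1+\Gamma_2+\epsilon\|v\|+\epsilon\|\tilde v\|}{\|u\|}.
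\]
The law of $v$ has a density with respect to that of $b\|u\|\xi$, with second moment $e^{a^2/b^2}$. The same is true for $\tilde v$, unless $\tilde u=0$, in which case $\Gamma_1=0$. By Lemma \ref{lem:rho} and the Cauchy--Schwarz inequality, $\Gamma_1$ and $\Gamma_2$ are tight, uniformly in $x,y,u,\tilde u$. Therefore $Y\to0$ in probability, uniformly, as $\epsilon\to0$ and $Z\to\infty$. Hence $\bP(Y>X/2)\to0$.

On $\{Y\le X/2\}$ we have $Z^+/Z\ge1+X/16$. By \eqref{eq:ui} and H\"older's inequality,
\[
\bE(Z/Z^+)\le1-c_1+C\,\bP(Y>X/2)^{1/3}.
\]
Fix $\epsilon$ and $Z_0\ge2$ so that the right side is at most $1-c_1/2$ when $Z\ge Z_0$. For such pairs, $\bE V(x^+,y^+)\le(1-c_1/2)V(x,y)$.

\smallskip
\noindent$\bullet$ (Close pairs): If $Z<Z_0$, then $V(x,y)=1=\max V$. If also $\dist(x,y)\ge\ell$, then $\|u\|\ge\ell/4$. Hence $Z^+\ge\epsilon\|v-\log_xy^+\|\ge2Z_0$ with probability at least some $p(\ell)>0$. This gives $\bE V(x^+,y^+)\le1-p(\ell)/2$.
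\end{proof}

\subsection{Failure of consensus}
Let $\gamma:=-\log\vartheta(1)>0$. We say that particles $i,j$ \emph{merge} if $\dist(x_i^k,x_j^k)\to0$, and that they \emph{separate} if $\liminf_kk^{-1}\log\dist(x_i^k,x_j^k)\ge\gamma$.

\begin{theorem}\label{thm:pairs}
Assume \textbf{(M)}, and let $\cE$ and $\alpha$ be arbitrary.
\begin{enumerate}
\item[(i)] Almost surely, any two particles of \eqref{eq:alg} either merge or separate.
\item[(ii)] Let the initial positions be i.i.d.\ with a non-Dirac law $\rho_0$. There is $c=c(M,a,b,\rho_0)>0$ such that, with probability at least $1-e^{-cN}$, at least $cN$ disjoint pairs separate.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\ell_k:=\dist(x_i^k,x_j^k)$ and $V_k:=V(x_i^k,x_j^k)$. By Lemmas \ref{lem:two} and \ref{lem:pair}, $V_k$ is a bounded supermartingale, and
\[
(1-\vartheta(\ell))\,\bE\sum_kV_k\one_{\{\ell_k\ge\ell\}}\le1\qquad\text{for every }\ell>0.
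\]
Since $V\asymp(1+\dist)^{-1}$, the only possible limit points of $\ell_k$ are $0$ and $\infty$. Since $V_k$ converges, only one of them occurs. For each $n$, the process
\[
e^{\gamma k}V_k\prod_{n\le l<k}\one_{\{\ell_l\ge1\}},\qquad k\ge n,
\]
is a nonnegative supermartingale, hence almost surely bounded. This gives the rate on the event $\{\ell_k\to\infty\}$.

(ii) Let $n:=\lfloor N/2\rfloor$, and let $n_*$ be the number of separating pairs among $(2j-1,2j)$, $j\le n$. By conditional independence of the steps,
\[
\prod_{j=1}^n\big(1+V(x_{2j-1}^k,x_{2j}^k)\big)
\]
is a supermartingale. Its limit is $2^{n-n_*}$. Choose $\ell$ so that $p:=(1-\vartheta(\ell))\rho_0^{\otimes2}(\dist\ge\ell)$ is positive. The expectation of the product at $k=1$ is then at most $(2-p)^n$. Hence
\[
\bP(n_*\le pn/4)\le2^{pn/4}(1-p/2)^n\le e^{-pn/4}.
\]
As $n\ge N/3$, we can take $c=p/12$.
\end{proof}

\subsection{Escape of the entire swarm}
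A particle at distance $r$ pulls on the others with a force proportional to $r\,w_\alpha$. If this force grows with $r$, one separating pair carries every particle away.

\begin{theorem}\label{thm:div}
Assume \textbf{(M)}, and suppose that $\alpha\cE-\theta\log(1+\dist(\cdot,o))$ is bounded for some $\theta\in[0,1)$. Then, almost surely, either all particles merge, or
\[
\liminf_{k\to\infty}\frac1k\log\dist(x_i^k,o)\ge(1-\theta)\gamma\qquad\text{for every }i.
\]
For i.i.d.\ initial positions with a non-Dirac law, the second alternative has probability at least $1-e^{-cN}$, with $c$ as in Theorem \ref{thm:pairs}.
\end{theorem}

\begin{proof}
Let $r_l^k:=\dist(x_l^k,o)$, and let $D_k$ be the diameter of the swarm. Fix $i$. In Steps 1 and 2, constants may depend on $N$, $\alpha$ and $\cE$.

\smallskip
\noindent\textbf{Step 1: A wide swarm displaces particle $i$.}
We claim that, on $\{D_k\ge1\}$,
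\begin{equation}\label{eq:kick}
\bP\big(\max\{r_i^k,r_i^{k+1},r_i^{k+2}\}\ge cD_k^{1-\theta}\,\big|\,\cF_k\big)\ge c.
\end{equation}
Write $D=D_k$. We may assume $r_i^k<D$. Then $r_l^k\le2D$ and $\|u_l^k\|\le D$ for all $l$. By Lemma \ref{lem:two}, some $j$ has $\|u_j^k\|\ge D/2$.

Let $K\ge1$. With conditional probability at least $c(K)>0$, we have $\|\xi_l^k\|\le1$ for all $l\ne j$, and $b\|\xi_j^k\|\ge a+2K+4$. On this event,
\[
r_j^{k+1}\ge KD,\qquad r_l^{k+1}\le(2+a+b)D\quad(l\ne j).
\]
Let $w_l\le1$ be the weights at time $k+1$. At that time, the triangle inequality gives
\[
\Big(\sum_lw_l\Big)\|u_i\|\ge w_j(r_j-r_i)-\sum_{l\ne j}w_l(r_l+r_i).
\]
Using $w_l\asymp(1+r_l)^{-\theta}$ and fixing $K$ large, we obtain
\[
N\big(\|u_i^{k+1}\|+r_i^{k+1}\big)\ge w_jr_j-\sum_{l\ne j}w_lr_l\ge(cK^{1-\theta}-C)D^{1-\theta}\ge D^{1-\theta}.
\]
Given $\cF_{k+1}$, we have $\|v_i^{k+1}\|\ge\|u_i^{k+1}\|$ with probability at least $c$. Since $\|v_i^{k+1}\|\le r_i^{k+1}+r_i^{k+2}$, the claim follows.

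\smallskip
\noindent\textbf{Step 2: The particle cannot return between displacements.}
Let $A_k\in\cF_{k+2}$ be the event that $D_k\ge1$ and the event in \eqref{eq:kick} fails. The probability that $A_k$ occurs for all even $k\in[n-\sqrt n,n-2]$ is at most $(1-c)^{\sqrt n/2-2}$, which is summable in $n$. By Lemma \ref{lem:small}, $\bP(r_i^{k+1}<r_i^k/k)\le Ck^{-2}$ is summable as well.

Suppose that some pair separates. By the Borel--Cantelli lemma, almost surely for all large $n$,
\[
r_i^n\ge c\,n^{-\sqrt n}\min_{n-\sqrt n\le k\le n}D_k^{1-\theta}.
\]
Since $\liminf_kk^{-1}\log D_k\ge\gamma$, this gives the stated rate. Theorem \ref{thm:pairs} completes the proof.
\end{proof}

\section{Global Convergence}\label{sec:5}

We now show that the exponent $1$ in Theorem \ref{thm:div} is sharp. By Theorem \ref{thm:pairs}, the variance of a large swarm typically tends to infinity, so it cannot serve as a Lyapunov function. We argue in four steps.

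\smallskip
\noindent$\bullet$ Step A: Particles near the minimizer lose energy on Gibbs average (Lemma \ref{lem:inner}).

\noindent$\bullet$ Step B: For a suitable bounded energy, the expected loss of any other particle controls the pull that it exerts (Lemma \ref{lem:outer}).

\noindent$\bullet$ Step C: A soft minimum of these energies is a supermartingale as long as it is small (Proposition \ref{prop:super}).

\noindent$\bullet$ Step D: Maximal inequalities then control all iterations at once (Theorem \ref{thm:conv}).

\smallskip
In this section $M$ is complete, and $\log_xy$ is a measurable choice of the initial velocity of a minimizing geodesic. Let $x^*$ be the global minimizer, and put $r:=\dist(\cdot,x^*)$. We assume the following.

\smallskip
\noindent\textbf{(A1)} On some ball $B_{R_0}(x^*)$ we have $\cE=\varphi(Q)$, where $Q\in C^2$, $Q(x^*)=0$ and $Q\ge cr^2$. The function $\varphi$ is continuous with $\varphi(0)=0$. Away from $0$ it is $C^2$, and $1/\varphi'$ is positive, non-decreasing and concave.

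\smallskip
\noindent\textbf{(A2)} The Hessian $H:=\Hess Q(x^*)$ satisfies $(2a-a^2)\,\lambda_{\min}(H)>b^2\tr H$.

\smallskip
\noindent\textbf{(A3)} There is $\cE_\infty>0$ such that one of the following holds, where the bounds on $\cE$ are required outside $B_{R_0}(x^*)$.
\begin{enumerate}
\item[(a)] $M$ satisfies \textbf{(M)}, and $\cE\ge\cE_\infty+\frac\theta\alpha\log_+r$ with $\theta>1$.
\item[(b)] $M$ is a Cartan--Hadamard manifold with sectional curvature at least $-\kappa_-$, and $\cE\ge\cE_\infty+\frac\theta\alpha r$ with $\theta>(d-1)\sqrt{\kappa_-}$.
\item[(c)] $M$ is arbitrary, $\cE\ge\cE_\infty$, and \eqref{eq:alg} is run with the weights $h(\dist(x_j^k,\hat x^k))\,w_\alpha(x_j^k)$. Here $0\le h\le1$, $h=1$ on $[0,R]$, $h=0$ on $[R',\infty)$, and $0<R<R'<\operatorname{inj}(x^*)$.
\end{enumerate}

\begin{remark}
Condition (A1) includes every nondegenerate $C^2$ minimum, with $\varphi(q)=q$, and conical minima, with $\varphi(q)=\sqrt q$. If $H$ is a multiple of the identity, (A2) reads $2\lambda-\lambda^2\Delta t>d\sigma^2$, which is the Euclidean mean-square condition. An objective with $\cE\ge\cE_\infty+\beta\log_+r$ outside $B_{R_0}(x^*)$, for any $\beta>0$, satisfies the bound in (a) for all large $\alpha$. In cases (a) and (b) the algorithm has no cutoff.
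\end{remark}

Unless stated otherwise, constants below depend only on $M$, $a$, $b$ and the data in (A1)--(A3). They do not depend on $\alpha$, on $N$, or on $\cE$ in any other way. For a small $q_0>0$ with $\varphi(q_0)\le\cE_\infty$, put
\[
U:=\{x\in B_{R_0}(x^*):Q(x)<q_0\},\qquad r_0:=\dist(x^*,M\setminus U),\qquad w_0:=e^{-\alpha\varphi(q_0)}.
\]
Let $\bar Q:=Q$ on $U$ and $\bar Q:=q_0$ elsewhere. We take $q_0$ so small that $\overline U$ lies in a strongly convex ball about $x^*$ of radius less than $\min\{1,R_0\}$.

In case (c), fix $R_1\in(R',\operatorname{inj}(x^*))$, require also $\operatorname{diam}U\le\min\{R/2,R_1-R'\}$, and set $\bar w:=w_\alpha\one_{\{r\le R_1\}}$. In the other cases set $\bar w:=w_\alpha$. Whenever $\hat x^k\in U$, the weights used by the algorithm equal $w_\alpha$ on $U$ and are at most $\bar w$ elsewhere. Moreover,
\begin{equation}\label{eq:loglip}
\|\log_xy-\log_xx^*\|\le Cr(y)\qquad\text{if }\bar w(x)>0.
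\end{equation}
In cases (a) and (b) this is \eqref{eq:log}. In case (c) it holds for $y$ near $x^*$ because $\log$ is smooth near the compact set $\{r\le R_1\}\times\{x^*\}$. For other $y$, the left side is at most $2R_1+r(y)$.

\subsection{Dissipation near the minimizer}

\begin{lemma}\label{lem:inner}
If $q_0$ is small enough, the following holds. Let $\nu_i$ be probability weights on finitely many points $x_i\in U$, and put
\[
\tilde u_i:=\sum_j\nu_j\log_{x_i}x_j,\qquad\cV:=\frac12\sum_{i,j}\nu_i\nu_j\dist(x_i,x_j)^2.
\]
If $x_i^+$ is a step from $(x_i,u_i)$ and $\|u_i-\tilde u_i\|\le e$ for all $i$, then
\[
\sum_i\nu_i\,\bE\big[\bar Q(x_i^+)-Q(x_i)\big]\le-c\cV+Ce\Big(e+\sum_i\nu_ir(x_i)\Big).
\]
\end{lemma}

\begin{proof}
Let $\eta>0$ and $H_x:=\Hess Q(x)$. For $q_0$ small, $x\in U$ and every $v\in T_xM$,
\[
\bar Q(\exp_xv)\le Q(x)+\langle\nabla Q(x),v\rangle+\tfrac12H_x(v,v)+\eta\|v\|^2.
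\]
Indeed, $\|\nabla Q\|\le C\sqrt{q_0}$ and $H_x\ge\frac12\lambda_{\min}(H)$ on $U$, so the right side exceeds $q_0$ once $\|v\|\ge C'\sqrt{q_0}$. For shorter $v$, use Taylor's formula along the geodesic and the continuity of $\Hess Q$. Taking expectations gives $\bE[\bar Q(x_i^+)-Q(x_i)]\le J_i(u_i)$, where
\[
J_i(u):=a\langle\nabla Q(x_i),u\rangle+\frac{a^2}2H_{x_i}(u,u)+\Big(\frac{b^2}2\tr H_{x_i}+\eta(a^2+db^2)\Big)\|u\|^2.
\]
We have $J_i(u_i)-J_i(\tilde u_i)\le Ce\,(r(x_i)+\|\tilde u_i\|+e)$ and $\sum_i\nu_i\|\tilde u_i\|\le2\sum_i\nu_ir(x_i)$. It remains to prove $\sum_i\nu_iJ_i(\tilde u_i)\le-c\cV$.

Let $y_i$ be the normal coordinates of $x_i$ at $x^*$, and let $\bar y$ and $\Sigma$ be their mean and covariance under $\nu$. Below, $o(1)$ refers to $q_0\to0$ and is uniform in the points and the weights. In these coordinates $\log_{x_i}x_j=y_j-y_i+O(|y_j-y_i|^2)$. Hence
\[
\cV=(1+o(1))\tr\Sigma,\qquad\sum_i\nu_i|\tilde u_i-(\bar y-y_i)|^2=o(1)\tr\Sigma.
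\]
Integrating $\Hess Q$ along the geodesic from $x_i$ to $x_j$ gives
\begin{multline*}
\langle\nabla Q(x_i),\log_{x_i}x_j\rangle+\langle\nabla Q(x_j),\log_{x_j}x_i\rangle\\
=-H(y_j-y_i,y_j-y_i)+o(1)|y_j-y_i|^2.
\end{multline*}
Multiplying by $\frac12\nu_i\nu_j$ and summing, we get $\sum_i\nu_i\langle\nabla Q(x_i),\tilde u_i\rangle=-\tr(H\Sigma)+o(1)\tr\Sigma$. Altogether,
\[
\sum_i\nu_iJ_i(\tilde u_i)\le-\Big(a-\frac{a^2}2\Big)\tr(H\Sigma)+\Big(\frac{b^2}2\tr H+C\eta+o(1)\Big)\tr\Sigma.
\]
By (A2), this is at most $-c\cV$ if first $\eta$ and then $q_0$ are chosen small.
\end{proof}

From now on $q_0$ is fixed.

\subsection{Particles away from the minimizer}

\begin{lemma}\label{lem:outer}
There is a Lipschitz function $\Psi\le\bar Q$, with $\Psi=Q$ on $U$ and $\Psi\ge q_0/2$ outside $U$, which has the following property. Let $x\notin U$, and let $x^+$ be a step from $(x,u)$. If $\bar w(x)=0$ or $\|u-\log_xx^*\|\le r(x)/2$, then
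\[
\bE[\Psi(x)-\Psi(x^+)]\ge c\max\Big\{\frac{\bar w(x)r(x)}{w_0},\ \bE|\Psi(x)-\Psi(x^+)|\Big\}.
\]
In particular, $\bar w\,r\le Cw_0$ outside $U$.
\end{lemma}

\begin{proof}
Note that $w_\alpha\le w_0$ outside $U$.

\smallskip
\noindent$\bullet$ (Case (a)): Let $p:=\min\{1,\theta-1\}$, $\psi:=V(\cdot,x^*)^p$ and
\[
\Psi:=\bar Q-\frac{q_0}2(1-\psi).
\]
The function $\psi$ is Lipschitz and equals $1$ on $U$. Since $\|u\|\ge r(x)/2$, we may apply Lemma \ref{lem:pair} with $y=x^*$ and $\tilde u=0$. By Jensen's inequality, $\bE\psi(x^+)\le\vartheta(r_0)^p\psi(x)$. Hence
\begin{align*}
\bE[\Psi(x)-\Psi(x^+)]&\ge\bE[q_0-\bar Q(x^+)]+c\,\psi(x),\\
\bE|\Psi(x)-\Psi(x^+)|&\le\bE[q_0-\bar Q(x^+)]+q_0\psi(x).
\end{align*}
By (A3), $\bar w\,r\le Cw_0(1+r)^{-p}\le Cw_0\psi$ outside $U$. This proves the estimate.

\smallskip
\noindent$\bullet$ (Cases (b) and (c)): Let $\Psi:=\bar Q$. Then $\Psi(x)-\Psi(x^+)\ge0$, so we only need to compare with $\bar w(x)r(x)/w_0$ when $\bar w(x)>0$. Write $r=r(x)$, and let $B\subset U$ be a ball about $x^*$ on which $Q\le q_0/2$.

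Since $r/2\le\|u\|\le3r/2$, the density of $v$ is at least $cr^{-d}$ on the ball of radius $r+r_0\le2r$ in $T_xM$. The image of this ball under $\exp_x$ contains $B$. On this ball, the Jacobian of $\exp_x$ is at most $Ce^{(d-1)\sqrt{\kappa_-}r}$ in case (b), by volume comparison, and at most $C$ in case (c), by compactness. Thus
\[
\bP(x^+\in B)\ge cr^{-d}e^{-(d-1)\sqrt{\kappa_-}r}\ \text{ in case (b)},\qquad\bP(x^+\in B)\ge c\ \text{ in case (c)}.
\]
By (A3), both bounds are at least $c\,\bar w(x)r/w_0$. Finally, $\bE[\Psi(x)-\Psi(x^+)]\ge\frac{q_0}2\bP(x^+\in B)$.

\smallskip
The last assertion follows by taking $u=\log_xx^*$, since $0\le\Psi\le q_0$.
\end{proof}

\subsection{A soft minimum that decreases on average}
For $q\in[0,q_0]$ and $(q_1,\dots,q_N)\in[0,q_0]^N$, define
\[
G(q):=\int_q^{q_0}e^{-\alpha\varphi(s)}\,ds,\qquad S(q_1,\dots,q_N):=G^{-1}\Big(\frac1N\sum_{i=1}^NG(q_i)\Big).
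\]
For $\varphi(q)=q$, this is the free energy $-\frac1\alpha\log\frac1N\sum_ie^{-\alpha q_i}$. Tracking the Gibbs mass goes back to \cite{CCTT,HJK}, and a trapping energy near a nondegenerate minimizer is used in \cite{CLS}. Passing from the weight to its primitive is a device from the analysis of the mean shift algorithm \cite{Cheng}. The concavity below is a classical property of quasi-arithmetic means, see \cite[Section 3.16]{HLP}.

\begin{lemma}\label{lem:soft}
The function $S$ is $C^1$ and concave, and $S\ge\min_iq_i$. Its partial derivatives $\pi_i=\frac1Ne^{-\alpha(\varphi(q_i)-\varphi(S))}$ satisfy
\[
\sum_i\pi_i\ge1,\qquad\sum_i\pi_iq_i\le S.
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:soft}.
\end{proof}

Let $\Phi_k:=S(\Psi(x_1^k),\dots,\Psi(x_N^k))$. Let $I_k:=\{i:x_i^k\in U\}$, let $O_k$ be its complement, and let $w_j$ be the weights used at iteration $k$. Put
\[
W:=\sum_{i\in I_k}w_i,\qquad\nu_i:=\frac{w_i}W\quad(i\in I_k),\qquad e_k:=\frac1W\sum_{j\in O_k}w_j\,r(x_j^k).
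\]
Let $\cV_k$ be the quantity $\cV$ of Lemma \ref{lem:inner} for the particles in $I_k$.

\begin{proposition}\label{prop:super}
There is $\varepsilon_0>0$ such that, on $\{\Phi_k\le\varepsilon_0\}$, we have $\hat x^k\in U$, $Q(\hat x^k)\le\Phi_k$, and
\[
\Phi_{k+1}\le\Phi_k-\cD_k+\cM_{k+1}.
\]
Here $\cD_k$ is $\cF_k$-measurable, and
\[
\cD_k\ge c(\cV_k+e_k),\qquad\bE[\cM_{k+1}|\cF_k]=0,\qquad\bE[\cM_{k+1}^2|\cF_k]\le\frac C{Nw_0}\cD_k.
\]
\end{proposition}

\begin{proof}
We condition on $\cF_k$, drop the index $k$, and write $r_i=r(x_i)$. Take $\varepsilon_0\le q_0/4$. Since $\min_i\Psi(x_i)\le\Phi<q_0/2$ and $\cE\ge\varphi(q_0)$ outside $U$, the best particle lies in $U$, and $Q(\hat x)\le\Phi$.

Let $\Delta_i:=\Psi(x_i^+)-\Psi(x_i)$. Concavity gives $\Phi_{k+1}-\Phi_k\le\sum_i\pi_i\Delta_i$. We therefore set
\[
\cD:=-\sum_i\pi_i\,\bE\Delta_i,\qquad\cM:=\sum_i\pi_i(\Delta_i-\bE\Delta_i).
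\]

\noindent$\bullet$ (Concentration of the weights): By Lemma \ref{lem:soft}, $\sum_{j\in O}\pi_j\le2\Phi/q_0\le\frac12$, and so $\Pi:=\sum_{i\in I}\pi_i\ge\frac12$. The formula for $\pi$ shows that $\pi_i=\Pi\nu_i$ for $i\in I$, and $\pi_j\ge\Pi w_0/W$ for $j\in O$. Thus $\sum_{i\in I}\nu_iQ(x_i)\le2\Phi$, and
\begin{equation}\label{eq:conc}
\sum_{i\in I}\nu_ir_i\le C\sqrt\Phi,\qquad\Pi e\le\sum_{j\in O}\pi_j\frac{\bar w(x_j)r_j}{w_0}\le C\Phi.
\end{equation}

\noindent$\bullet$ (Outer particles): Let $j\in O$ with $\bar w(x_j)>0$. By \eqref{eq:loglip} and \eqref{eq:conc},
\[
\|u_j-\log_{x_j}x^*\|\le C\Big(\sum_{i\in I}\nu_ir_i+e\Big)\le C\sqrt\Phi\le r_0/2
\]
if $\varepsilon_0$ is small. Hence Lemma \ref{lem:outer} applies to every $j\in O$. With \eqref{eq:conc}, it shows that $\cG:=-\sum_{j\in O}\pi_j\bE\Delta_j$ satisfies
\begin{equation}\label{eq:G}
\Pi e\le C\cG,\qquad\sum_{j\in O}\pi_j\bE\Delta_j^2\le C\cG.
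\end{equation}

\noindent$\bullet$ (Inner particles): For $i\in I$, since $r_j\ge r_0$ for $j\in O$,
\begin{equation}\label{eq:pull}
\|u_i-\tilde u_i\|\le\frac1W\sum_{j\in O}w_j\|\log_{x_i}x_j-\tilde u_i\|\le Ce.
\end{equation}
We combine $\Psi\le\bar Q$ with Lemma \ref{lem:inner}, \eqref{eq:conc} and \eqref{eq:G}. For $\varepsilon_0$ small, this gives
\[
\cD\ge c\,\Pi\cV-C\sqrt\Phi\,\Pi e+\cG\ge c\,\Pi\cV+\tfrac12\cG\ge c(\cV+e).
\]

\noindent$\bullet$ (Fluctuations): Since $\Psi$ is Lipschitz and $\sum_i\nu_i\|\tilde u_i\|^2\le2\cV$,
\[
\sum_{i\in I}\pi_i\bE\Delta_i^2\le C\,\Pi\sum_{i\in I}\nu_i\|u_i\|^2\le C\,\Pi(\cV+e^2)\le C\cD.
\]
The $\Delta_i$ are independent, and $\pi_i\le1/(Nw_0)$. Together with \eqref{eq:G}, this proves the bound on $\bE\cM^2$.
\end{proof}

\subsection{Convergence of the output}
For $\varepsilon>0$, let $\mathcal S_\varepsilon$ be the event that all of the following hold:
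\begin{itemize}
\item $\dist(\hat x^k,x^*)\le\varepsilon$ for every $k\ge0$;
\item $\hat x^k$ converges to a point $x_\infty$;
\item in cases (a) and (b), each particle tends either to $x_\infty$ or to infinity.
\end{itemize}

\begin{theorem}\label{thm:conv}
Assume \textup{(A1)--(A3)}, and let the initial positions be i.i.d.\ with a law $\rho_0$ whose support contains $x^*$.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$ there are $\alpha_0$ and a sequence $\eta_N\to0$ such that
\[
\bP(\mathcal S_\varepsilon)\ge1-\eta_N\qquad\text{for all }\alpha\ge\alpha_0\text{ and all }N.
\]
\item[(ii)] If $\varphi(q)=q$ and $\rho_0(B_s(x^*))\ge cs^d$ for small $s$, then for all $\varepsilon\le1$, $\alpha\ge2$ and $N$,
\[
\bP(\mathcal S_\varepsilon)\ge1-\frac C{\varepsilon^2}\Big(\frac{\log\alpha}\alpha+N^{-2/d}\Big).
\]
\item[(iii)] In case \textup{(a)}, if $\rho_0$ is not a Dirac mass, then on $\mathcal S_\varepsilon$ at least $cN$ particles tend to infinity, except on an event of probability at most $e^{-cN}$.
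\end{enumerate}
Here the constants may also depend on $\rho_0$.
\end{theorem}

\begin{proof}
\noindent\textbf{Step 1: Maximal inequalities.}
Let $\varepsilon_1:=\min\{\varepsilon_0,c\varepsilon^2\}$, with $c$ from (A1), and let $\tau:=\inf\{k:\Phi_k>\varepsilon_1\}$. By Proposition \ref{prop:super}, $r(\hat x^k)\le\varepsilon$ for $k<\tau$, and $\Phi_{k\wedge\tau}$ is a nonnegative supermartingale. Hence
\begin{equation}\label{eq:max1}
\bP(\tau<\infty)\le\frac{\bE\Phi_0}{\varepsilon_1},\qquad\bE\sum_{k<\tau}\cD_k\le q_0.
\end{equation}
Doob's inequality for the martingale $\sum_{l<k\wedge\tau}\cM_{l+1}$ gives a second bound,
\begin{equation}\label{eq:max2}
\bP(\tau<\infty)\le\bP(\Phi_0>\varepsilon_1/2)+\frac C{Nw_0\varepsilon_1^2}.
\end{equation}

\smallskip
\noindent\textbf{Step 2: The initial value.}
For $0<q\le q_0/3$, let $p(q):=\rho_0(\bar Q\le q)>0$. By Chernoff's bound, with probability at least $1-e^{-Np(q)/8}$ there are at least $Np(q)/2$ initial particles in $\{\bar Q\le q\}$. On this event,
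\[
q_0e^{-\alpha\varphi(\Phi_0)}\ge G(\Phi_0)\ge\tfrac12p(q)G(q)\ge\tfrac12p(q)\,q\,e^{-\alpha\varphi(2q)},
\]
so that
\begin{equation}\label{eq:init}
\varphi(\Phi_0)\le\varphi(2q)+\frac1\alpha\log\frac{2q_0}{q\,p(q)}.
\end{equation}
In particular, $\Phi_0\le3q$ once $\alpha$ exceeds some $\alpha(q)$.

Set $\alpha_0:=\alpha(\varepsilon_1/6)$, and fix $q$. We use \eqref{eq:max1} for $\alpha\ge\alpha(q)$, and \eqref{eq:max2} for $\alpha_0\le\alpha\le\alpha(q)$. This gives
\[
\limsup_{N\to\infty}\ \sup_{\alpha\ge\alpha_0}\bP(\tau<\infty)\le3q/\varepsilon_1.
\]
Since $q$ is arbitrary, the left side is zero.

Under the hypotheses of (ii), $p(q)\ge cq^{d/2}$. By \eqref{eq:init} and $\Phi_0\le q_0$,
\[
\bP\Big(\Phi_0>3q+C\frac{\log\alpha}\alpha\Big)\le e^{-cNq^{d/2}}\qquad\text{for all }q\ge1/\alpha.
\]
Integration in $q$ yields $\bE\Phi_0\le C(\alpha^{-1}\log\alpha+N^{-2/d})$. Thus (i) and (ii) follow once we show that $\mathcal S_\varepsilon$ holds almost surely on $\{\tau=\infty\}$.

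\smallskip
\noindent\textbf{Step 3: Existence of the limit.}
In this step, constants may depend on $N$, $\alpha$ and $\cE$. Let $D_k$ be the diameter of $\{x_i^k:i\in I_k\}$. Since $\nu_i\ge w_0/N$, we have $D_k^2\le C\cV_k$. By \eqref{eq:pull}, $\|u_i^k\|\le D_k+Ce_k$ for $i\in I_k$. As $e_k$ is bounded for $k<\tau$, \eqref{eq:max1} implies
\begin{equation}\label{eq:sum}
\bE\sum_{k<\tau}\Big(D_k^2+e_k+\sum_{i\in I_k}\big(\|u_i^k\|^2+\|v_i^k\|^2\big)\Big)<\infty.
\end{equation}
We now work on $\{\tau=\infty\}$. For $j\in O_k$ we have $w_j\le Ne_k/r_0\to0$. In cases (a) and (b), it follows that $\inf_{j\in O_k}r(x_j^k)\to\infty$. In case (c), for large $k$ all particles of $O_k$ are farther than $R$ from $\hat x^k$. The steps of the particles in $I_k$ tend to zero, so in every case $I_k\subset I_{k+1}$ for large $k$. Hence $I_k$ eventually equals a fixed nonempty set $I$.

For $i\in I$ and large $k$, let $y_i^k$ be the normal coordinates of $x_i^k$ at $x^*$, and express tangent vectors in these coordinates. By \eqref{eq:pull},
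\begin{align*}
\sum_{i\in I}(y_i^{k+1}-y_i^k)&=\frac a2\sum_{i,j\in I}(\nu_j-\nu_i)(y_j^k-y_i^k)+b\sum_{i\in I}\|u_i^k\|\xi_i^k\\
&\quad+O\Big(D_k^2+e_k+\sum_{i\in I}\|v_i^k\|^2\Big).
\end{align*}
Since $\cE$ is Lipschitz on $U$, we have $|\nu_j-\nu_i|\le CD_k$. The first and last terms are therefore summable in $k$, by \eqref{eq:sum}. The martingale with increments $\one_{\{k<\tau\}}\sum_{i\in I_k}\|u_i^k\|\xi_i^k$ is bounded in $L^2$, so it converges. Thus $\sum_{i\in I}y_i^k$ converges. Since $D_k\to0$, the particles in $I$ have a common limit $x_\infty$, which is also the limit of $\hat x^k$. This proves (i) and (ii).

Finally, on $\mathcal S_\varepsilon$ each separating pair contains a particle that tends to infinity. So (iii) follows from Theorem \ref{thm:pairs}.
\end{proof}

\begin{remark}
In cases \textup{(a)} and \textup{(b)}, the swarm need not start near the minimizer. Let $\rho_0$ be any non-Dirac law with compact support, and choose $\ell$ with $\rho_0^{\otimes2}(\dist\ge\ell)>0$. By Lemma \ref{lem:two}, each initial pair $(2j-1,2j)$ at distance at least $\ell$ contains a particle with $\ell/2\le\|u_i^0\|\le\operatorname{diam}\operatorname{supp}\rho_0$. By compactness, its first step lands in $\{\bar Q\le q\}$ with probability bounded below. So with probability at least $1-2e^{-c(q)N}$, at least $c(q)N$ particles lie in this set at $k=1$. Step 2 uses nothing else about the initial data. Hence \textup{(i)} remains true, with $k\ge1$ in the definition of $\mathcal S_\varepsilon$.
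\end{remark}

\section{The Ackley Benchmarks}\label{sec:6}

The experiments of \cite{HKP} on $\mathbb H^2$ and $SO(3)$ use $\lambda=1$, $\sigma=0.2$, $\Delta t=0.1$ and the objective $f(r)$, where
\[
f(r):=20\big(1-e^{-0.2r}\big)+e-e^{\cos(10\pi r)}.
\]
This function is bounded, and it is bounded away from zero outside every neighborhood of $0$.

To check (A1), take $Q=r^2$ and $\varphi(q)=f(\sqrt q)$. Then $1/\varphi'(q)=\psi(\sqrt q)$, where $\psi(t):=2t/f'(t)$ is smooth near $0$ and $\psi'(0)=\frac12$. With $t=\sqrt q$, the first two derivatives of $1/\varphi'$ are $\psi'(t)/(2t)$ and $(t\psi''(t)-\psi'(t))/(4t^3)$. For small $q$ the first is positive and the second is negative, so (A1) holds. Condition (A2) reads $0.19>0.004\,d$. Theorems \ref{thm:div} and \ref{thm:conv} now give the following.

\begin{corollary}
Run \eqref{eq:alg} on $\mathbb H^2$ with these parameters and with $\cE=f(r)+\frac\theta\alpha\log_+r$. Let the initial positions be i.i.d.\ with a law of full support.
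\begin{enumerate}
\item[(i)] If $0\le\theta<1$, then for every $\alpha$, all particles tend to infinity with probability at least $1-e^{-cN}$.
\item[(ii)] If $\theta>1$, then for every $\varepsilon>0$ and every large $\alpha$, we have $\bP(\mathcal S_\varepsilon)\to1$ as $N\to\infty$.
\end{enumerate}
\end{corollary}

The case $\theta=0$ is the benchmark itself. With the cutoff of (A3)(c), Theorem \ref{thm:conv} applies to $f(r)$ on both $\mathbb H^2$ and $SO(3)$.

These results do not conflict with the plots in \cite{HKP}, which show $100$ iterations with $N=150$ and $\alpha=10^9$. For weak noise our constant $c$ can be very small, and a runaway particle affects the others only when its distance compensates for its exponentially small weight.

Some questions remain open. We do not treat the borderline exponent $\theta=1$. Assumption (A1) is stronger than the inverse continuity condition used in \cite{HKP} for finite times, and (A2) depends on the conditioning of the minimum. Finally, the dependence on $N$ in Theorem \ref{thm:conv}(ii) is that of the initial sample: the theorem shows that this accuracy is never lost, and does not quantify further improvement.

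\appendix
\section{Proofs of Lemmas}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:F}}\label{app:F}
Assume first \textbf{(M)}. The factor $M_1$ has $\mathrm{Ric}\le-h_1^2$ for some $h_1>0$, since irreducible symmetric spaces of noncompact type are Einstein with negative constant. Let $\dist_1$ be its distance, and consider $\mu:=\Delta\dist_1(\cdot,y)$ along a ray from $y$. The Hessian of $\dist_1(\cdot,y)$ is nonnegative, so the Riccati equation gives
\[
\mu'=-|\Hess\dist_1|^2-\mathrm{Ric}(\partial_r,\partial_r)\ge h_1^2-\mu^2.
\]
As $\mu(0+)=\infty$, we have $\mu\ge h_1$. Then $F:=\sqrt{1+\dist_1^2}$ satisfies
\[
\Delta_xF\ge(1+\dist_1^2)^{-3/2}+h_1\dist_1(1+\dist_1^2)^{-1/2}\ge h_0>0,
\]
and the other bounds are clear.

Now assume \textbf{(M$'$)}. By the de Rham decomposition, $M=\R^m\times M'$, where $M'$ is nontrivial and has no Euclidean factor. Isometries preserve this splitting. So $M'$ has a cocompact isometry group, and hence bounded curvature. Let $\dist'$ be its distance and $T_t=e^{t\Delta}$ its heat semigroup. For Lipschitz $f$ and $t\le1$, both $\operatorname{Lip}(T_tf)$ and $|T_tf-f|$ are at most $C\operatorname{Lip}(f)$; see \cite{Hsu}. Define
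\[
F:=\int_0^1\!\!\int_0^1T_s^xT_t^y\,\dist'\,ds\,dt.
\]
This function is symmetric and Lipschitz, and $0\le F\le\dist'+C$. In the sense of distributions,
\[
\Delta_xF=\int_0^1T_t^y\big(T_1^x\dist'-\dist'\big)\,dt.
\]
Thus $(\Delta_x+\Delta_y)F$ is Lipschitz, and $F\in C^2$ by elliptic regularity. It remains to show that $T_1^x\dist'-\dist'$ has a positive infimum.

Otherwise there are $x_n,y_n$ such that $f_n:=\dist'(\cdot,y_n)-\dist'(x_n,y_n)$ satisfies $\limsup_nT_1f_n(x_n)\le0$. After applying isometries and passing to a subsequence, $x_n\to x$ and $f_n\to f$ locally uniformly. The limit is convex and $1$-Lipschitz, with $f(x)=0$ and $T_1f(x)\le0$. It is not constant, because each $f_n$ has maximum $1$ on the closed unit ball about $x_n$. Now $\Delta f$ is a nonnegative measure, and
\[
T_1f(x)=\int_0^1\!\!\int p_t(x,\cdot)\,d(\Delta f)\,dt,
\]
where the heat kernel $p_t$ is positive. Hence $\Delta f=0$. A convex harmonic function has zero Hessian, so $\nabla f$ is a nonzero parallel field. This splits off a Euclidean factor of $M'$, a contradiction. \qed

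\subsection{Proof of Lemma \ref{lem:rho}}\label{app:rho}
It suffices to construct, on each $M_l$, a metric that is bi-Lipschitz to the distance and has tight defect. We then add these metrics and rescale. The defects add, and the components of $\xi$ are standard Gaussian.

Suppose that $M_l$ has curvature at most $-\kappa$. After scaling, $\kappa=1$, and we use the Riemannian distance. Let $r:=\dist(x,y)$ and $s:=\|v\|$, which we may assume positive. Let $\omega$ be the angle between $v$ and $\log_xy$. Comparison with the hyperbolic law of cosines gives
\[
\cosh\dist(y,\exp_xv)\ge\cosh(r+s)\sin^2\frac\omega2+\cosh(r-s)\cos^2\frac\omega2\ge\frac12e^{r+s}\sin^2\frac\omega2.
\]
Hence $\Gamma\le\log(2/\sin^2\frac\omega2)$. For a uniformly distributed direction, the law of $\omega$ depends only on $\dim M_l\ge2$ and has no atom at $0$. This gives tightness.

Suppose next that $M_l=\mathsf G/\mathsf K$ is irreducible and symmetric, where $\mathsf G$ is the identity component of the isometry group and $\mathsf K$ is the stabilizer of $o$. The group $\mathsf K$ is compact and connected. We use standard structure theory \cite{Hel} and an argument familiar from products of random matrices \cite{BQ}.

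Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition. Give $\mathfrak g$ the usual inner product, for which $\Ad\mathsf K$ is orthogonal and $\ad X$ is symmetric for $X\in\mathfrak p$. Using the operator norm, define
\[
\varrho(go,g'o):=\log\|\Ad(g^{-1}g')\|.
\]
The spectrum of $\ad X$ is symmetric about $0$, so $\varrho(o,e^Xo)=\|\ad X\|$, which is a norm on $\mathfrak p$. Together with submultiplicativity, this shows that $\varrho$ is a $\mathsf G$-invariant metric, bi-Lipschitz to the distance.

The restricted root system is irreducible. Let $\beta$ be its highest root, and let $E$ be a unit vector in the root space of $\beta$. For $X$ in the closed positive Weyl chamber, $\|\ad X\|=\beta(X)$.

We may take $x=o$ and $y=k_1e^{-X}o$, with $k_1\in\mathsf K$ and $X$ in the closed chamber. The vector $s\xi$ has the law of $\Ad(k)X'$, where $X'$ is a random point of the closed chamber and $k$ is an independent Haar element of $\mathsf K$. Then
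\begin{align*}
\varrho(y,ke^{X'}o)&\ge\log\big|\big\langle\Ad(e^Xk_1^{-1}ke^{X'})E,E\big\rangle\big|\\
&=\beta(X)+\beta(X')+\log\big|\big\langle\Ad(k_1^{-1}k)E,E\big\rangle\big|.
\end{align*}
So $\Gamma\le-\log|\langle\Ad(k_1^{-1}k)E,E\rangle|$, and the law of this bound does not depend on $x,y,s$. It is almost surely finite, because $k\mapsto\langle\Ad(k)E,E\rangle$ is real-analytic on the connected group $\mathsf K$ and equals $1$ at the identity. \qed

\subsection{Proof of Lemma \ref{lem:soft}}\label{app:soft}
Let $\omega:=e^{-\alpha\varphi}=-G'$ and $T:=1/(\alpha\varphi')$, so that $G''=\omega/T$ on $(0,q_0]$. Since $G$ is $C^1$ with $G'<0$, the function $S$ is $C^1$, has the stated derivatives, and satisfies $S\ge\min_iq_i$.

The derivative of $\omega\circ G^{-1}$ is $(1/T)\circ G^{-1}$, which is non-decreasing. The derivative of $(\omega T)\circ G^{-1}$ is $(1-T')\circ G^{-1}$, which is non-increasing. Write $[\,\cdot\,]$ for the average over $i$. Jensen's inequality gives
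\[
[\omega(q_i)]\ge\omega(S),\qquad[(\omega T)(q_i)]\le(\omega T)(S).
\]
The first inequality says that $\sum_i\pi_i\ge1$. Next, differentiate $G(S)=[G(q_i)]$ twice along a line with direction $(z_i)$ in the open cube. This gives
\[
\omega(S)\,S''=\frac{[\omega(q_i)z_i]^2}{(\omega T)(S)}-\Big[\frac{\omega(q_i)z_i^2}{T(q_i)}\Big].
\]
The right side is nonpositive, by the Cauchy--Schwarz inequality and the second inequality above. Hence $S$ is concave on the open cube, and by continuity on the closed cube. Finally, concavity gives $0=S(0,\dots,0)\le S-\sum_i\pi_iq_i$. \qed

\begin{thebibliography}{99}

\bibitem{BQ} Y. Benoist and J.-F. Quint. \emph{Random Walks on Reductive Groups}. Springer, 2016.

\bibitem{BDP} P. Bianchi, R.-A. Dragomir, and V. Priser. Consensus-based optimization beyond finite-time analysis. arXiv:2509.12907.

\bibitem{BRV} S. Bonandin, K. Riedl, and S. Veneruso. Strong global convergence of the consensus-based optimization algorithm. arXiv:2512.10654.

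\bibitem{CCTT} J. A. Carrillo, Y.-P. Choi, C. Totzeck, and O. Tse. An analytical framework for consensus-based global optimization method. \emph{Math. Models Methods Appl. Sci.}, 28:1037--1066, 2018.

\bibitem{Cheng} Y. Cheng. Mean shift, mode seeking, and clustering. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 17:790--799, 1995.

\bibitem{CLS} Y.-P. Choi, S. Lee, and S. Song. A modified consensus-based optimization model: consensus formation and uniform-in-time propagation of chaos. arXiv:2511.19116.

\bibitem{CB} C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. In \emph{Conference on Learning Theory}, 2022.

\bibitem{FHKM} M. Fornasier, H. Huang, J. Klemenc, and G. Malaspina. From consensus-based optimization to evolution strategies: proof of global convergence. arXiv:2602.11677.

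\bibitem{FHPS} M. Fornasier, H. Huang, L. Pareschi, and P. S\"unnen. Consensus-based optimization on the sphere: convergence to global minimizers and machine learning. \emph{J. Mach. Learn. Res.}, 22(237):1--55, 2021.

\bibitem{FKR} M. Fornasier, T. Klock, and K. Riedl. Consensus-based optimization methods converge globally. \emph{SIAM J. Optim.}, 34:2973--3004, 2024.

\bibitem{GHKV} N. Gerber, F. Hoffmann, D. Kim, and U. Vaes. Uniform-in-time propagation of chaos for consensus-based optimization. arXiv:2505.08669.

\bibitem{GHV} N. Gerber, F. Hoffmann, and U. Vaes. Mean-field limits for consensus-based optimization and sampling. arXiv:2312.07373.

\bibitem{Gri} A. Grigor'yan. Analytic and geometric background of recurrence and non-explosion of the Brownian motion on Riemannian manifolds. \emph{Bull. Amer. Math. Soc.}, 36:135--249, 1999.

\bibitem{HJK} S.-Y. Ha, S. Jin, and D. Kim. Convergence and error estimates for time-discrete consensus-based optimization algorithms. \emph{Numer. Math.}, 147:255--282, 2021.

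\bibitem{HLP} G. H. Hardy, J. E. Littlewood, and G. P\'olya. \emph{Inequalities}. Cambridge University Press, second edition, 1952.

\bibitem{Hel} S. Helgason. \emph{Differential Geometry, Lie Groups, and Symmetric Spaces}. Academic Press, 1978.

\bibitem{Hsu} E. P. Hsu. \emph{Stochastic Analysis on Manifolds}. American Mathematical Society, 2002.

\bibitem{HKP} H. Huang, D. Kim, and H. Park. Collective optimization on Riemannian manifolds with bounded curvature. arXiv:2606.14884.

\bibitem{Pap} M. Papamichalis. A stability frontier for implicit Riemannian SGD in hyperbolic space. arXiv:2612.08072.

\bibitem{Pet} P. Petersen. \emph{Riemannian Geometry}. Springer, third edition, 2016.

\bibitem{PTTM} R. Pinnau, C. Totzeck, O. Tse, and S. Martin. A consensus-based model for global optimization and its mean-field limit. \emph{Math. Models Methods Appl. Sci.}, 27:183--204, 2017.

\end{thebibliography}

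\end{document}
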